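# Which Non-Linear Dynamical Systems Can Be Learned? Minimax Rates Beyond Expansive Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $A^*\in\mathbb R^{d\times d}$ from $T$ steps of one trajectory of $X_{t+1}=\phi(A^*X_t)+\eta_t$, where the noise is Gaussian and $\phi$ is a known monotone Lipschitz link. Squared error about $d^2/T$ is known to be attainable for expansive links, while ReLU is known to need exponentially many samples. We determine where the boundary lies. a) For contractive systems, the rate $d^2/T$ is attainable if and only if $\phi'(u)\gtrsim 1/(1+|u|)$, or $\phi$ is odd with positive slope at the origin. We also characterize the links that can be learned with polynomially many samples. b) For every convex, concave or sigmoidal link that is not odd, we find the high-dimensional minimax rate up to constants. It is $d/\log(T/d)$ for ReLU, and $d/\log^2(T/d)$ for softplus and the logistic function. c) For $\tanh$ there is a phase transition. The rate is $d^2/T$, up to logarithms, over all matrices of norm at most $1$, and it is $d/\log^2(T/d)$ under any larger norm bound. d) Projected gradient descent on a convex loss attains all the upper bounds.

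## 1 Introduction

A basic model for non-linear time series and noisy recurrent networks is the non-linear dynamical system (NLDS)

$$X_{t+1}=\phi(A^*X_t)+\eta_t .\tag{1}$$

The link $\phi:\mathbb R\to\mathbb R$ is known and acts on each coordinate. The task is to estimate $A^*$ from one trajectory.

The theory of this problem rests on *expansivity*, the assumption that the slope of $\phi$ is bounded below on the whole line [1–4]. Under it, Jain, Kowshik, Nagaraj and Netrapalli [1] obtain squared Frobenius error about $d^2/T$, as for linear systems. They motivate the assumption by proving that ReLU, which violates it, needs $e^{\Omega(d)}$ samples. Expansivity also excludes $\tanh$, the logistic function, softplus, ELU and every bounded link. This leaves open which links can be learned, and at what rate.

The answer depends on a property that plays no such role in regression with standard Gaussian covariates: whether $\phi$ is odd. If it is not, the system can turn centered noise into a mean of length $\sqrt d$. That mean can hold many coordinates where $\phi$ is flattest, and a one-dimensional measure of flatness then determines the rate. If $\phi$ is odd, symmetry prevents this until the dynamics is strong enough to break the symmetry spontaneously. Thus $\tanh$ and the logistic function, which differ only by affine changes of variable, have exponentially different sample complexities.

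**Our Contributions.**

1. Among all monotone Lipschitz links, we characterize those with rate $d^2/T$ and those with polynomial sample complexity (Theorem 4).
2. For links that are not odd, we determine the minimax rate within a factor $\log(T/d)$, and within constants if the link is S-shaped (Theorems 1 and 3).
3. Every non-constant link admits error $O(d/\log(T/d))$, so a trajectory of length linear in $d$ recovers most rows of $A^*$. ReLU matches this bound and is therefore a hardest link.
4. We locate a sharp transition for $\tanh$ at operator norm $1$. The critical value is on the easy side, with a bound that involves no mixing time (Theorems 2 and 3).

**Related Works.** Foster, Rakhlin and Sarkar [2] and Sattar and Oymak [3] treat stable systems with expansive links. Jain et al. [1] remove the mixing time from the rate, and leave a matching lower bound for non-linear links open. Ziemann and Tu [4] analyze least squares. They note that parameter recovery needs some condition beyond monotonicity and that expansivity suffices.

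For ReLU, [2] gives an upper bound of order $e^{O(d)}/T$ up to logarithms, and [1] gives the lower bound $\Omega(\min\{1,e^{\Omega(d)}/T\})$. For $T$ polynomial in $d$, these leave the whole range between $1$ and $d$ open. Prediction bounds [2, 5] control the error in $\phi(A^*X_t)$, which does not determine $A^*$ when $\phi$ is flat. Shekhtman et al. [6] treat a sinusoidal link using many trajectories. Hall, Raskutti and Willett [7] treat sparse Bernoulli and Poisson autoregressions, with bounds exponential in the row sparsity.

Our lower bounds start from the idea in [1] of one coordinate that reads the average of the others. The estimator is GLMtron [2, 9] with an optional ridge term. Its analysis borrows martingale small-ball arguments [8], self-normalized bounds [10] and PAC-Bayesian smoothing [11, 12]. Describing minimax rates by a modulus goes back to Donoho and Liu [13].

| Link | Bound $\rho$ on the norm | Earlier work | This paper |
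|---|---|---|---|
| Expansive | $\rho<1$ | $\tilde O(d^2/T)$ [1–4] | $\Theta(d^2/T)$ |
| S-shaped, not odd, slope $\asymp(1+\lvert u\rvert)^{-p}$ | $\rho<1$ | – | $\Theta(d\,n^{-\min(1,1/p)})$ |
| Softplus, ELU, logistic | $\rho<1$ | – | $\Theta(d/\log^2 n)$ |
| ReLU | $\rho<1$ | $\Omega(1)$ for $T\le e^{cd}$ [1] | $\Theta(d/\log n)$ |
| $\tanh$ | $\rho<1$ | – | $\Theta(d^2/T)$ |
| $\tanh$ | $\rho=1$ | – | $d^2/T$, within $\log^2 n$ |
| $\tanh$ | $\rho>1$ | – | $\Theta(d/\log^2 n)$ |

*Table 1: Minimax squared error, with $n=T/d\ge3$. Upper bounds hold for all $d$. The lower bound $d^2/T$ holds for $d\ge200$. The other lower bounds hold whenever the displayed rate exceeds a constant.*

## 2 Problem Statement

A *link* is a non-decreasing, non-constant, $1$-Lipschitz function $\phi:\mathbb R\to\mathbb R$. We do not require $\phi(0)=0$. We observe $X_1,\dots,X_{T+1}$ from (1), where $X_0=0$ and the $\eta_t$ are i.i.d. $\mathcal N(0,I_d)$. Noise level $\sigma$ reduces to this case by using the link $\phi(\sigma\,\cdot)/\sigma$. With $\|\cdot\|$ the operator norm, the minimax risk is

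$$\mathcal R_\rho(d,T)=\inf_{\hat A}\ \sup_{\|A^*\|\le\rho}\ \mathbb E\|\hat A-A^*\|_{\mathsf F}^2 .$$

Throughout, $\rho>0$ and $n=T/d\ge3$. The positive constants $c,C$ depend only on $(\phi,\rho)$ and may change from line to line.

The *flatness modulus* of $\phi$ and the associated *rate* are

$$w(n)=\sup\Big\{\frac{h^2}{1+u^2}\ :\ u\in\mathbb R,\ 0<h\le1,\ \phi(u+h)-\phi(u)\le n^{-1/2}\Big\},\qquad \psi(n)=\min\Big\{w(n),\frac1{\log n}\Big\}.$$

We have $1/n\le w(n)\le1$ for every $n\ge1$. The following three cases give Table 1.

- If $\phi$ is constant on an interval, as ReLU is, then $w(n)\ge c$ and $\psi(n)\asymp1/\log n$.
- If $\phi'(u)\ge ce^{-C|u|}$ and $\phi'$ decays exponentially in some tail, then $w(n)\asymp1/\log^2n$. Indeed, $h=1$ is admissible at some $|u|\asymp\log n$, while $|u|\le c\log n$ forces $h\le Cn^{-1/4}$.
- If $\phi'(u)\asymp(1+|u|)^{-p}$, the largest admissible $h$ is of order $\min\{1,(1+|u|)^p/\sqrt n\}$. Hence $w(n)\asymp n^{-\min(1,1/p)}$.

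### 2.1 Assumptions

Each theorem says which of the following it uses.

**Assumption 1 (Bounded Energy).** Either $\rho<1$ or $\phi$ is bounded.

For bounded links this imposes no stability or mixing condition.

**Assumption 2 (S-Shape).** For some $x_0\in[-\infty,\infty]$, $\phi$ is convex to the left of $x_0$ and concave to the right of it.

This covers ReLU, leaky ReLU, ELU, softplus, the logistic function and $\tanh$.

**Assumption 3 (Local Expansivity).** On each bounded interval, $\phi'$ is almost everywhere bounded below by a positive constant.

## 3 Offline Learning with an Arbitrary Link

Let $\bar\phi$ be an antiderivative of $\phi$. For row $i$ we use the convex proxy loss of [1, 2] with a ridge term:

$$\mathcal L_i(a)=\frac1T\sum_{t=1}^T\Big[\bar\phi(\langle a,X_t\rangle)-X_{t+1,i}\langle a,X_t\rangle\Big]+\frac\lambda2\|a\|^2 .$$

> **Algorithm 1 (Projected GLMtron).**
> **Input:** the trajectory, $\phi$, $\rho$ and $\lambda\in\{0,n^{-1/4}\}$.
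> For each $i$, run projected gradient descent on $\mathcal L_i$ over $\{\|a\|\le\rho\}$. Stop at the first iterate $\hat a_i$ such that
> $$\max_{\|a\|\le\rho}\langle\nabla\mathcal L_i(\hat a_i),\hat a_i-a\rangle\le1/n.\tag{2}$$
> **Output:** the matrix $\hat A$ with rows $\hat a_i$.

The loss is convex and $(\|\hat G\|+\lambda)$-smooth, where $\hat G=\frac1T\sum_tX_tX_t^\top$. With step size $1/(\|\hat G\|+\lambda)$, the number of iterations is therefore polynomial in $n$ and $\|\hat G\|$.

**Theorem 1 (Learning Without Expansivity).** *Let $\phi$ be any link, let Assumption 1 hold, and let $\|A^*\|\le\rho$.*

*(a) With $\lambda=n^{-1/4}$, we have $\mathbb E\|\hat A-A^*\|_{\mathsf F}^2\le Cd/\log n$.*

*(b) With $\lambda=0$, this error is at most $Cd\,w(n)$ if $\rho<1$, and at most $Cd\,w(n/\log n)$ if $\phi$ is bounded.*

*In particular, $\mathcal R_\rho(d,T)\le Cd\,\psi(n)$ whenever $\rho<1$.*

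## 4 Learning with Odd Links

For odd links the tails of $\phi$ no longer affect the rate.

**Theorem 2 (Odd Links).** *Let $\phi$ be odd and $\|A^*\|\le\rho$. Then $\mathbb E\|\hat A-A^*\|_{\mathsf F}^2$ is at most*

*(a) $Cd^2/T$, if $\rho<1$, $\liminf_{h\downarrow0}\phi(h)/h>0$ and $\lambda=0$;*

*(b) $Cd\,n^{-c}$, if $\rho<1$, $\inf_{0<h\le1}\phi(h)/h^K>0$ for some $K\ge1$, and $\lambda=n^{-1/4}$;*

*(c) $Cd^2\log^2(n)/T$, if $\rho=1$, $\phi$ is bounded, Assumption 3 holds and $\lambda=0$.*

Part (c) includes $\tanh$ networks with orthogonal weights. Its constant depends only on $\phi$, so it also holds uniformly over all $\rho\le1$.

## 5 Lower Bounds and the Characterization of Learnable Links

**Theorem 3 (Minimax Lower Bounds).** *Let $\rho>0$.*

*(a) For every link and $d\ge200$, we have $\mathcal R_\rho(d,T)\ge cd^2/T$.*

*(b) If $\phi$ is not odd and $d\ge C\log n/w(n)$, then $\mathcal R_\rho(d,T)\ge cd\,w(n)/\log n$.*

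*(c) If $\phi$ is not odd, Assumption 2 holds and $d\ge C/\psi(n)$, then $\mathcal R_\rho(d,T)\ge cd\,\psi(n)$.*

*(d) If $\phi$ is odd and concave on $[0,\infty)$, $\rho\,\phi'(0)>1$ and $d\ge C/\psi(n)$, then $\mathcal R_\rho(d,T)\ge cd\,\psi(n)$.*

Theorems 1–3 give Table 1. For $C/d\le\varepsilon\le c$, the trajectory length needed for squared error $\varepsilon d$ is therefore

- $d\,e^{\Theta(1/\varepsilon)}$ for ReLU with $\rho<1$;
- $d\,e^{\Theta(1/\sqrt\varepsilon)}$ for the logistic link with any $\rho$, and for $\tanh$ with $\rho>1$;
- $d/\varepsilon$, up to $\log^2(1/\varepsilon)$, for $\tanh$ with $\rho\le1$.

Call a link *polynomially learnable* if, for some $K$, we have $\mathcal R_\rho(d,T)\le\varepsilon$ whenever $\varepsilon\in(0,1]$ and $T\ge(2d/\varepsilon)^K$. The next theorem assumes nothing about shape or smoothness.

**Theorem 4 (Characterization).** *Let $\phi$ be any link and $0<\rho<1$.*

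*(a) The following are equivalent.*

1. *$\mathcal R_\rho(d,T)\le Cd^2/T$ for all $d$ and all $T\ge3d$.*
2. *$\limsup_{T\to\infty}T\,\mathcal R_\rho(d,T)\le Cd^2$ for all $d$.*
3. *Either $\phi'(u)\ge c/(1+|u|)$ for almost every $u$, or $\phi$ is odd and $\liminf_{h\downarrow0}\phi(h)/h>0$.*

*(b) The link is polynomially learnable if and only if one of the following holds for some $c>0$ and $K\ge1$.*

1. *$\phi(u+h)-\phi(u)\ge c\,\big(h/(1+|u|)\big)^K$ for all $u\in\mathbb R$ and $h\in(0,1]$.*
2. *$\phi$ is odd and $\phi(h)\ge ch^K$ for all $h\in(0,1]$.*

## 6 Proof Sketch

**A Budget for Drift.** Given the past, the input to coordinate $i$ is Gaussian. We call its mean the *drift*. If $B_i$ is the root mean square drift, the norm constraint gives $\sum_iB_i^2\lesssim d$. We show that row $i$ has squared error about $(1+B_i^2)\psi(n)$ or less, and then sum over rows. A few rows may be unlearnable, but the budget limits their number.

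**Spending the Budget.** If $\phi$ is not odd, a two-layer block has a concentrated, non-zero average. Reading this average gives drift $b$ to about $d/(1+b^2)$ rows at once. We choose $b$ where $\phi$ is flat and hide a random vector of length $s$ in each of these rows. Fano's inequality gives error $ds^2/(1+b^2)$, matching the upper bound.

**The Critical Norm.** At $\rho=1$ there is no strict contraction. We instead couple the trajectory to a symmetric copy restarted at zero. A bounded link dissipates squared distance whenever the two drifts differ substantially, and only $O(d)$ is available. Over $\ell$ steps, all but $O(d/\ell)$ rows must therefore follow the symmetric copy most of the time. Gaussian isoperimetry then makes them unsaturated for a fraction $1/\sqrt\ell$ of the time.

**Symmetry Breaking.** When $\rho\phi'(0)>1$, a mean-field block of Curie–Weiss type acquires an average bounded away from zero. Its sign is random, but either sign saturates the rows that read it.

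## 7 Conclusion

Flatness and symmetry of the link together decide whether an NLDS can be identified. Several gaps remain. The bounds differ by up to $\log n$ for non-odd links that are not S-shaped, and by $\log^2n$ at the critical norm. For slow links we do not determine the risk after it falls below a constant. Outside Theorem 2(c) we do not track the dependence on $\rho$, and the proofs use Gaussian noise. It would also be useful to attain these rates with a streaming algorithm.

## References

[1] P. Jain, S. Kowshik, D. Nagaraj, P. Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. NeurIPS, 2021. arXiv:2105.11558.

[2] D. Foster, A. Rakhlin, T. Sarkar. Learning nonlinear dynamical systems from a single trajectory. L4DC, 2020.

[3] Y. Sattar, S. Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. JMLR, 2022.

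[4] I. Ziemann, S. Tu. Learning with little mixing. NeurIPS, 2022.

[5] I. Ziemann, H. Sandberg, N. Matni. Single trajectory nonparametric learning of nonlinear dynamics. COLT, 2022.

[6] E. Shekhtman, Y. Zhou, I. Ziemann, N. Matni, S. Tu. Nearly instance-optimal parameter recovery from many trajectories via Hellinger localization. arXiv:2510.06434.

[7] E. Hall, G. Raskutti, R. Willett. Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693.

[8] M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. COLT, 2018.

[9] S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

[10] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

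[11] J.-Y. Audibert, O. Catoni. Robust linear least squares regression. Ann. Statist., 2011.

[12] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Related Fields, 2016.

[13] D. Donoho, R. Liu. Geometrizing rates of convergence, II. Ann. Statist., 1991.

[14] J. Duchi, M. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

[15] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## A Analysis of Algorithm 1

### A.1 Notation and Events

Let $Z$ denote a standard normal variable, independent of everything else, with distribution function $\Phi$. We use two facts about an $L$-Lipschitz function $g$ of a standard Gaussian vector [15, Chapters 5 and 10].

- *Concentration:* $g-\mathbb Eg$ is sub-Gaussian with variance proxy $L^2$. In particular, $\operatorname{Var}g\le L^2$.
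- *Isoperimetry:* $\mathbb P(g\le x+Ly)\ge\Phi\big(\Phi^{-1}(\mathbb P(g\le x))+y\big)$ for $y\ge0$.

Also, any adapted variables $f_t\in[0,1]$ satisfy

$$\mathbb E\exp\sum_t\Big(\tfrac12\mathbb E[f_t\mid\text{past}]-f_t\Big)\le1,\tag{3}$$

because $e^{-f}\le1-f/2$ on $[0,1]$.

Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$ and $M_t=\phi(A^*X_{t-1})$, so that $X_t=M_t+\eta_{t-1}$. Sums over $t$ run from $1$ to $T$. For the $i$-th row $a_i$ of $A^*$, set

$$r_i=\|a_i\|,\qquad\epsilon_i=\|\hat a_i-a_i\|,\qquad\beta_{t,i}=\langle a_i,M_t\rangle,\qquad B_i^2=\frac1T\sum_t\beta_{t,i}^2,$$

$$N_i=\frac1T\sum_t\eta_{t,i}X_t,\qquad W_i=1+n\|N_i\|^2 .$$

**Energy.** Under Assumption 1,
$$\sum_t\big(\|X_t\|^2+\|M_t\|^2\big)\le C\Big(Td+\sum_t\|\eta_{t-1}\|^2\Big).$$
This is immediate for bounded $\phi$. For $\rho<1$ it follows from $\|M_t\|\le|\phi(0)|\sqrt d+\rho\|X_{t-1}\|$ and Minkowski's inequality.

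By the chi-square tail bound, $\mathcal E=\{\sum_t\|\eta_{t-1}\|^2\le5Td\}$ has probability at least $1-e^{-Td}$. On $\mathcal E$ we have $\sum_t\|X_t\|^2\le C_0Td$. Since $\sum_i\beta_{t,i}^2\le\rho^2\|M_t\|^2$,

$$\sum_iB_i^2\le Cd\ \text{ on }\mathcal E,\qquad\sum_i\mathbb EB_i^2\le Cd.\tag{4}$$

**Noise.** Let $V_0=Td\,I$ and $V=V_0+\sum_tX_tX_t^\top$. By [10, Theorem 1], with probability at least $1-e^{-x}$,
$$T^2N_i^\top V^{-1}N_i\le\log(\det V/\det V_0)+2x.$$
On $\mathcal E$, the logarithm is at most $C_0$ and $V\preceq(1+C_0)V_0$. Hence

$$\mathbb P\big(\mathcal E\cap\{W_i>C(1+x)\}\big)\le e^{-x},\qquad\mathbb E[W_i\mathbf 1_{\mathcal E}]\le C.\tag{5}$$

**Contractive systems.** Let $\rho<1$. Two noise sequences give trajectories with
$$\|M_t-M_t'\|\le\rho\|X_{t-1}-X'_{t-1}\|,\qquad\|X_t-X'_t\|\le\|M_t-M'_t\|+\|\eta_{t-1}-\eta'_{t-1}\|.$$
So the vector $(\beta_{t,i})_t$ is an $r_i/(1-\rho)$-Lipschitz function of the noise. By concentration,

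$$\mathbb P(B_i>\mathbb EB_i+r_i)\le e^{-(1-\rho)^2T/2}\le C/n.\tag{6}$$

**Signal.** Let $[y]$ be the projection of $y$ onto $[-1,1]$, and define
$$f_\epsilon(u,y)=[y]\cdot\frac{\phi(u+\epsilon[y])-\phi(u)}{\epsilon},\qquad\gamma(\beta,r,\epsilon)=\inf\mathbb Ef_\epsilon(U,Y).$$
The infimum is over jointly Gaussian $(U,Y)$ with $U\sim\mathcal N(\beta,r^2)$ and $\operatorname{Var}Y\ge1/4$. The function $f_\epsilon$ takes values in $[0,1]$ and is $2$-Lipschitz in $y$. The next two lemmas are proved in Appendix E.

**Lemma 1.** *Under Assumption 1, for each $i$ there is an event $\mathcal G_i\subseteq\mathcal E$ of probability at least $1-C/n$ on which $W_i\le C\log n$ and the following holds. If $\epsilon_i\ge n^{-1/2}$, then for some $\epsilon\in[\epsilon_i/2,\epsilon_i]$,*

$$\epsilon\cdot\frac1T\sum_t\gamma(\beta_{t,i},r_i,\epsilon)\le C\big(\sqrt{W_i/n}+\lambda\big).\tag{7}$$

*If $\lambda=n^{-1/4}$, then also $\epsilon_i\le r_i+Cn^{-1/5}$ on $\mathcal G_i$.*

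**Lemma 2.** *(a) With the infimum taken over both signs,*
$$\gamma(\beta,r,\epsilon)\ge\frac1{8\epsilon}\ \inf_{|x|\le|\beta|+2r}\big|\phi(x\pm\epsilon/4)-\phi(x)\big|.$$
*(b) If $r,L>0$ and $\Delta=\phi(L)-\phi(-L)>0$, then for an absolute constant $c$,*
$$\gamma(\beta,r,\epsilon)\ge c\,\min\Big\{1,\frac\Delta r,\frac\Delta\epsilon\Big\}^2\,\frac\Delta r\,\exp\Big(-\frac{(|\beta|+L)^2}{2r^2}\Big).$$

Since $\epsilon_i\le2\rho$, an event of probability $C/n$ contributes at most $C/n$ to $\mathbb E\epsilon_i^2$. So does the event $\{\epsilon_i<n^{-1/2}\}$. Every claimed upper bound is at least $cd/n$, so we discard such events below and assume (7). By Markov's inequality, $|\beta_{t,i}|\le2B_i$ for at least half of the times $t$. We call these times *typical*.

### A.2 Proof of Theorem 1

**(a)** Fix $L$ with $\phi(L)>\phi(-L)$. If $r_i^2\le4(2B_i+L)^2/\log n$, the last part of Lemma 1 gives $\epsilon_i^2\le C(1+B_i^2)/\log n$.

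Otherwise, Lemma 2(b) gives $\gamma(\beta_{t,i},r_i,\epsilon)\ge cn^{-1/8}$ at typical times. Then (7) gives $\epsilon_i\le Cn^{-1/8}$, and the same bound holds. Sum over $i$ using (4).

**(b)** Fix $n'\ge1$. Put $H=2B_i+3\rho$ and $h=2\sqrt{w(n')(1+H^2)}$. If $h>\min\{1,\epsilon/4\}$, then $\epsilon\le Ch$.

Otherwise, the definition of $w$ shows that $\phi$ increases by more than $1/\sqrt{n'}$ on each interval of length $h$ in $[-H,H]$. It therefore increases by at least $\epsilon/(8h\sqrt{n'})$ on each interval of length $\epsilon/4$ there. Lemma 2(a) gives $\gamma\ge c/(h\sqrt{n'})$ at typical times, and (7) gives $\epsilon\le Ch\sqrt{n'W_i/n}$.

In both cases,
$$\epsilon_i^2\le C\,w(n')\,(1+B_i^2)\,(1+n'W_i/n).$$
For bounded $\phi$, take $n'=n/\log n$ and use $W_i\le C\log n$ together with (4). For $\rho<1$, take $n'=n$. By (6) we may replace $B_i$ by the deterministic number $\mathbb EB_i+r_i$. Then (5) gives $\mathbb E\epsilon_i^2\le Cw(n)(1+\mathbb EB_i^2)$, and (4) finishes the proof. ∎

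## B Analysis for Odd Links

### B.1 Proof of Theorem 2(a) and (b)

The drift $\beta_{t,i}$ is an odd, $r_i/(1-\rho)$-Lipschitz function of the noise. Hence it has mean zero and $\mathbb E\beta_{t,i}^2\le Cr_i^2$. By (6), we may assume $|\beta_{t,i}|\le C_1r_i$ at typical times.

**(a)** There is $c_1>0$ with $\phi(h)\ge c_1h$ on $[0,1]$. Let $K=16(C_1+2)/c_1$. If $\epsilon\ge Kr_i$, then for $|x|\le(C_1+2)r_i$,
$$|\phi(x\pm\epsilon/4)-\phi(x)|\ge\phi(\epsilon/4)-2|x|\ge c_1\epsilon/8,$$
so Lemma 2(a) gives $\gamma\ge c$ at typical times. If $\epsilon<Kr_i$, Lemma 2(b) with $L=r_i$ and $\Delta\ge2c_1r_i$ gives the same. Thus (7) yields $\epsilon_i^2\le CW_i/n$, and (5) concludes.

**(b)** For $r_i>0$, Lemma 2(b) with $L=r_i$ gives $\gamma\ge cr_i^{3K}$ at typical times. By Lemma 1,
$$\epsilon_i\le\min\big\{r_i+Cn^{-1/5},\ Cn^{-1/4}r_i^{-3K}\big\}\le Cn^{-c}.$$
For $r_i=0$ the first term suffices. ∎

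### B.2 Proof of Theorem 2(c)

Let $H=2\sup|\phi|+1$, and let $p_i$ be the fraction of times $t\le T$ with $|\beta_{t,i}|\le H$. At those times, Assumption 3 and Lemma 2(a) give $\gamma\ge c$. So (7) yields

$$p_i^2\,\epsilon_i^2\le C\log n/n.\tag{8}$$

**Lemma 3 (Few Rows Stay Saturated).** *Let $\phi$ be odd and bounded, and let $\|A^*\|\le1$. For each integer $1\le\ell\le T$ there is a random set $I_\ell$ of at most $8H^2d/\ell$ rows such that, for every $i$,*
$$\mathbb P\big(i\notin I_\ell,\ p_i<c/\sqrt\ell\,\big)\le\exp(-cT/\ell^{3/2}).$$

*Proof.* Take $J=\lfloor T/\ell\rfloor\ge T/(2\ell)$ consecutive blocks of $\ell$ times. Consider a block starting at $t_0$. Condition on $\mathcal F_{t_0-1}$, which determines $M_{t_0}$.

*Dissipation.* We have $M_{t+1}=\phi(A^*(M_t+\eta_{t-1}))$. Let $M'_t$ follow the same recursion, with the same noise, from $M'_{t_0}=0$. Put $\beta'_{t,i}=\langle a_i,M'_t\rangle$. Coordinate $i$ of $M_{t+1}-M'_{t+1}$ has absolute value at most $\min\{|\beta_{t,i}-\beta'_{t,i}|,H-1\}$. Since $\|A^*\|\le1$ and $H^2-(H-1)^2\ge1$,
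$$\|M_{t+1}-M'_{t+1}\|^2\le\|M_t-M'_t\|^2-\#\{i:|\beta_{t,i}-\beta'_{t,i}|\ge H\}.$$
Summing, the block has at most $\|M_{t_0}\|^2\le H^2d$ pairs $(t,i)$ with $|\beta_{t,i}-\beta'_{t,i}|\ge H$.

Call a pair *bad* if this event has conditional probability greater than $1/4$. Each block has at most $4H^2d$ bad pairs. Let $I_\ell$ be the set of rows with more than $J\ell/2$ bad pairs in total. Then $|I_\ell|\le8H^2d/\ell$.

*Isoperimetry.* Fix a pair that is not bad and drop its indices. Probabilities remain conditional. Since $\phi$ is odd, $\beta'$ is symmetric. Therefore $\mathbb P(\beta<H)\ge1/4$ and $\mathbb P(\beta>-H)\ge1/4$.

It follows that either $\mathbb P(|\beta|\le H)\ge1/8$ or $\mathbb P(\beta\le-H)\in[1/8,3/4]$. The variable $\beta$ depends on fewer than $\ell$ fresh noise vectors and is $1$-Lipschitz in each, so it is $\sqrt\ell$-Lipschitz. In the second case, isoperimetry gives $\mathbb P(-H<\beta\le-H+1)\ge c'/\sqrt\ell$ for an absolute $c'\in(0,1/8]$. In both cases, $\mathbb P(|\beta|\le H)\ge c'/\sqrt\ell$.

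*Concentration.* Let $f_j$ be the fraction of times in block $j$ with $|\beta_{t,i}|\le H$. It is determined by the past of block $j+1$. On $\{i\notin I_\ell\}$, the conditional means of the $f_j$ sum to at least $c'J/(2\sqrt\ell)$. By (3),
$$\mathbb P\Big(i\notin I_\ell,\ \sum_jf_j\le\frac{c'J}{8\sqrt\ell}\Big)\le\exp\Big(-\frac{c'J}{8\sqrt\ell}\Big).$$
Since $p_i\ge\frac\ell T\sum_jf_j$, the lemma holds with $c=c'/16$. ∎

Apply Lemma 3 to $\ell=1,2,4,\dots,\ell^*$, where $\ell^*$ is the largest power of two not exceeding $\min\{n,32H^2d\}$. These values satisfy $T/\ell^{3/2}\ge c\sqrt n$. So, outside an event of probability $C/n$, row $i$ has $p_i\ge c/\sqrt\ell$ for every such $\ell$ with $i\notin I_\ell$.

Let $\ell_i$ be the smallest such $\ell$. By (8), $\epsilon_i^2\le C\ell_i\log n/n$. A row with $\ell_i=\ell>1$ lies in $I_{\ell/2}$, so each value $\ell$ is taken by at most $Cd/\ell$ rows. Summing over the $O(\log n)$ values gives $Cd\log^2n/n$.

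Rows for which $\ell_i$ is undefined lie in $I_{\ell^*}$. This set is empty if $32H^2d\le n$, and has at most $Cd/n$ elements otherwise. Each such row contributes at most $4$. ∎

## C Parameter Recovery Lower Bounds

### C.1 Hiding Rows Behind a Drift

Let $d\ge200$, $m=2\lfloor d/6\rfloor$ and $q=m-1\ge d/4$. Define
$$V_s(b)=\mathbb E\big(\phi(b+sZ)-\phi(b)\big)^2\le s^2.$$
For $S\in\mathbb R^{m\times m}$, let $(Y_t)$ be the $m$-dimensional system (1) with matrix $S$, started at zero. Write $\bar Y_t$ for the average of its coordinates. The following lemma is proved in Appendix E.

**Lemma 4.** *There is an absolute constant $C_2$ with the following property. Let $1\le k\le q$, $F\in\mathbb R^{k\times m}$ and $s>0$ satisfy $\|S\|+\|F\|+C_2s\le\rho$. If*
$$\sum_t\mathbb EV_s\big((FY_t)_i\big)\le d/100\quad\text{for all }i\le k,$$
*then $\mathcal R_\rho(d,T)\ge ks^2/8$.*

**Lemma 5 (Non-Odd Links Create Drift).** *Suppose $\phi$ is not odd, $b\in\mathbb R$ and $d\ge C(1+b^2)$. There are $k$, $S$ and $F$ with $cd/(1+b^2)\le k\le q$ and $\|S\|+\|F\|\le3\rho/4$ such that every $(FY_t)_i$ with $t\ge2$ has the law of $b+b\zeta_m/\sqrt m$. Here $\zeta_m$ is centered and sub-Gaussian with variance proxy $C$, and it has a density bounded by $C$.*

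*Proof.* We first find $0\le g\le\min\{1,\rho/2\}$ such that
$$\mu=\tfrac12\big(\phi(0)+\mathbb E\phi(g\phi(0)+gZ)\big)\ne0.$$
If $\phi(0)\ne0$, take $g=0$. Otherwise, $\mathbb E\phi(gZ)$ is a positive multiple of the Laplace transform, at $1/(2g^2)$, of $y\mapsto(\phi(\sqrt y)+\phi(-\sqrt y))/\sqrt y$. This function is bounded, continuous on $(0,\infty)$ and not identically zero. Its transform cannot vanish on a half-line, so a suitable $g$ exists.

Take $S=\begin{pmatrix}0&0\\gI_{m/2}&0\end{pmatrix}$. For $t\ge2$,
$$\bar Y_t=\frac{\phi(0)}2+\frac1m\sum_{j\le m/2}\phi\big(g\phi(0)+g\eta_{t-2,j}\big)+\frac1m\sum_{j\le m}\eta_{t-1,j}.$$
This has mean $\mu$ and is $\sqrt{2/m}$-Lipschitz in the noise. Its last term is an independent $\mathcal N(0,1/m)$ variable. So $\zeta_m=\sqrt m(\bar Y_t-\mu)/\mu$ has the stated properties.

Let $F=\frac b{\mu m}\mathbf 1_k\mathbf 1_m^\top$ with $k=\lfloor c'd/(1+b^2)\rfloor$. For small $c'$ we have $k\le q$ and $\|F\|=|b/\mu|\sqrt{k/m}\le\rho/4$. The condition on $d$ ensures $k\ge1$. ∎

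**Quiet pairs.** Put $\delta=1/(40\sqrt n)$ and $\Lambda=\sqrt{2\log(1/\delta)}\asymp\sqrt{\log n}$. Call $(b,s)$ *quiet* if $0<s\le1$ and
$$|\phi(b+sz)-\phi(b)|\le\delta e^{z^2}\quad\text{for }|z|\le\Lambda.$$
The inequality then holds for all $z$, because $|z|\le e^{z^2/2}\le\delta e^{z^2}$ when $|z|\ge\Lambda$.

Let $(b,s)$ be quiet, let $s'\le s/4$, and let $\xi$ be centered and sub-Gaussian with variance proxy $s'^2$. A centered variable $\zeta$ with proxy $v$ satisfies $\mathbb Ee^{a\zeta^2}\le(1-2av)^{-1/2}$ for $0\le 2av<1$. Hence

$$T\,\mathbb EV_{s'}(b+\xi)\le2T\delta^2\,\mathbb E\big[e^{2(\xi+s'Z)^2/s^2}+e^{2\xi^2/s^2}\big]\le6T\delta^2\le d/200.\tag{9}$$

Now suppose $\phi$ is not odd and $d\ge C(1+b^2)/s^2$. Use Lemma 5 and take $s'=s\min\{1/4,\rho/(4C_2)\}$. For large $C$, the variable $b\zeta_m/\sqrt m$ has proxy at most $s'^2$. The time $t=1$ contributes at most $1\le d/200$ to the sum in Lemma 4, and (9) bounds the rest. We conclude that

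$$\mathcal R_\rho(d,T)\ge\frac{cds^2}{1+b^2}\quad\text{if $\phi$ is not odd, $(b,s)$ is quiet and }d\ge\frac{C(1+b^2)}{s^2}.\tag{10}$$

### C.2 Proof of Theorem 3

**(a)** Apply Lemma 4 with $S=0$, $F=0$, $k=q$ and $s=c/\sqrt n$.

For the other parts, choose $u$ and $h\le1$ with $\phi(u+h)-\phi(u)\le n^{-1/2}$ and $h^2/(1+u^2)\ge w(n)/2$.

**(b)** Cut $[u,u+h]$ into $40$ equal pieces. On one of them, $\phi$ increases by at most $\delta$. Let $b$ be its midpoint and $s=h/(80\Lambda)$. Then $(b,s)$ is quiet and $s^2/(1+b^2)\ge cw(n)/\log n$. Apply (10).

**(c)** Some point $u'\in[u,u+h]$ other than $x_0$ has $\phi'(u')\le1/(h\sqrt n)$. By Assumption 2, this slope bound holds on the half-line from $u'$ that points away from $x_0$.

Let $s=h/40$. If $b$ lies on that half-line and $|b-u'|\ge s\Lambda$, then $|\phi(b+sz)-\phi(b)|\le\delta|z|$ for $|z|\le\Lambda$. So $(b,s)$ is quiet. Taking $|b-u'|=s\Lambda$ gives
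$$\frac{s^2}{1+b^2}\ge\frac{ch^2}{1+u^2+h^2\log n}\ge c\,\psi(n).$$
Apply (10).

**(d)** Assumption 2 holds with $x_0=0$. By the construction in (c) and symmetry, there are $b,s>0$ with $s^2/(1+b^2)\ge c\psi(n)$ such that $(b',s)$ is quiet whenever $|b'|\ge b$.

Choose $g<\rho$ with $g\phi'(0)>1$. There are $\kappa>1$ and $\mu_0>0$ such that $|\phi(gy)|\ge\kappa\min\{|y|,\mu_0\}$ for all $y$. Take $S=\frac gm\mathbf 1_m\mathbf 1_m^\top$. Then
$$\bar Y_{t+1}=\phi(g\bar Y_t)+Z_t/\sqrt m$$
with i.i.d. standard normal $Z_t$.

Put $\theta=(\kappa^2-1)/2$ and $\Psi(y)=\exp(-\theta m\min\{y^2,\mu_0^2\})$. The identity $\mathbb Ee^{-\theta(a+Z)^2}=\kappa^{-1}e^{-\theta a^2/\kappa^2}$ gives
$$\mathbb E[\Psi(\bar Y_{t+1})\mid\bar Y_t]\le\kappa^{-1}\Psi(\bar Y_t)+e^{-\theta m\mu_0^2}.$$
So $\mathbb E\Psi(\bar Y_t)\le\kappa^{-t}+Ce^{-\theta m\mu_0^2}$. For $0<\mu\le\mu_0/2$, Markov's inequality yields
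$$\sum_t\mathbb P(|\bar Y_t|<\mu)\le\sum_t\min\{1,e^{\theta m\mu^2}\kappa^{-t}\}+CTe^{-cd}\le\frac{\theta m\mu^2}{\log\kappa}+C+CTe^{-cd}.$$
Fix $\mu$ small. Since $d\ge C/\psi(n)\ge C\log n$, with $C$ as large as needed, the right side is at most $d/200$.

Take $F=\frac b{\mu m}\mathbf 1_k\mathbf 1_m^\top$, $k=\lfloor c'd/(1+b^2)\rfloor\ge1$ and $s'=c's$. Choose $c'\le1/4$ so small that $\|F\|+C_2s'\le\rho-g$. When $|\bar Y_t|\ge\mu$, the pair $((FY_t)_i,s)$ is quiet and (9) applies with $\xi=0$. Otherwise we use $V_{s'}\le1$. The sum in Lemma 4 is thus at most $d/100$, and $\mathcal R_\rho(d,T)\ge ks'^2/8\ge cd\,\psi(n)$. ∎

## D Proof of Theorem 4

**(a)** The first alternative in statement 3 gives $w(n)\le C/n$. So statement 3 implies statement 1, by Theorem 1(b) or Theorem 2(a). Clearly statement 1 implies statement 2.

Assume statement 2. Fix $d\ge200$, and $k,S,F$ with $\|S\|+\|F\|<\rho$. Suppose every $(FY_t)_i$ with $t\ge2$ has the law of a variable $U$ with a density. By dominated convergence, $s^{-2}\mathbb EV_s(U)\to\mathbb E\phi'(U)^2$ as $s\to0$.

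For any $v>\mathbb E\phi'(U)^2$ and all large $T$, Lemma 4 therefore applies with $s^2=d/(200vT)$. It gives $T\mathcal R_\rho(d,T)\ge kd/(1600v)$. Comparing with statement 2,

$$\mathbb E\phi'(U)^2\ge ck/d.\tag{11}$$

Suppose $\phi$ is not odd, and let $b\ne0$ be a Lebesgue point of $\phi'^2$. Lemma 5 and (11) give
$$\mathbb E\phi'\big(b+b\zeta_m/\sqrt m\big)^2\ge c/(1+b^2)$$
for all large $d$. The $\zeta_m$ are tight and have uniformly bounded densities, so the left side tends to $\phi'(b)^2$. This proves the first alternative.

Suppose $\phi$ is odd. Take $S=0$, $k=q$ and $F=r(I_q\ \ 0)$ with $0<r\le\rho/2$, so that $U=rZ$. By (11) and Gaussian integration by parts, for any $K>0$,
$$c\le\mathbb E\phi'(rZ)^2\le\mathbb E\phi'(rZ)=\frac{\mathbb E[Z\phi(rZ)]}r\le\frac{\phi(Kr)}r+\mathbb E\big[Z^2\mathbf 1_{|Z|>K}\big].$$
A large fixed $K$ gives $\phi(Kr)\ge cr/2$, which is the second alternative.

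**(b)** Condition 1 gives $w(n)\le Cn^{-1/K}$. By Theorem 1(b) or Theorem 2(b), either condition implies $\mathcal R_\rho(d,T)\le Cdn^{-c}$, and hence polynomial learnability.

Conversely, suppose $\phi$ is polynomially learnable with exponent $K\ge1$ and is not odd. Fix $u$ and $h\le1$, and put $x=h/(1+|u|)$. Let $n\ge3$ be an integer with $\phi(u+h)-\phi(u)\le n^{-1/2}$, so that $w(n)\ge x^2$.

For $d=\lceil Cx^{-2}\log n\rceil$ and large $C$, Theorem 3(b) gives $\mathcal R_\rho(d,nd)>1$. Hence $n<(2d)^K$, which implies $n\le Cx^{-4K}$. So for every larger integer $n$ the increment exceeds $n^{-1/2}$. This gives $\phi(u+h)-\phi(u)\ge cx^{2K}$.

If $\phi$ is odd and $\phi(h)\le\delta$, then $(0,h/\Lambda)$ is quiet. Lemma 4 with $S=0$, $F=0$ and $k=q$, together with (9), gives $\mathcal R_\rho(d,nd)\ge cdh^2/\log n$ for $d\ge200$. The same argument with $x=h$ gives $\phi(h)\ge ch^{2K}$. ∎

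## E Proofs of Technical Lemmas

### E.1 Proof of Lemma 1

There is nothing to prove about $\epsilon_i$ if $\epsilon_i<n^{-1/2}$. Otherwise write $\hat a_i-a_i=\epsilon_ie$ with $\|e\|=1$, and put $u_t=\langle a_i,X_t\rangle$. Then
$$\nabla\mathcal L_i(\hat a_i)=\frac1T\sum_t\big(\phi(u_t+\epsilon_i\langle e,X_t\rangle)-\phi(u_t)\big)X_t-N_i+\lambda\hat a_i .$$
By (2), its inner product with $e$ is at most $n^{-1/2}$. For $\epsilon\le\epsilon_i$, monotonicity gives $y(\phi(u+\epsilon_iy)-\phi(u))\ge\epsilon f_\epsilon(u,y)$. Therefore

$$\frac\epsilon T\sum_tf_\epsilon(u_t,\langle e,X_t\rangle)+\lambda(\epsilon_i-r_i)\le\|N_i\|+n^{-1/2}\le2\sqrt{W_i/n}.\tag{12}$$

By (5), we may restrict to $\mathcal E\cap\{W_i\le C\log n\}$. Dropping the first term of (12) then proves the last claim of the lemma.

Fix $\epsilon$ in the grid $\{2^jn^{-1/2}:j\ge0\}\cap(0,2\rho]$, and set
$$D(v)=\sum_t\Big(\tfrac12\gamma(\beta_{t,i},r_i,\epsilon)-f_\epsilon(u_t,\langle v,X_t\rangle)\Big),\qquad\mathcal K=\{v:\tfrac12\le\|v\|\le\tfrac32\}.$$
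For $v\in\mathcal K$, the law of $(u_t,\langle v,X_t\rangle)$ given $\mathcal F_{t-1}$ is allowed in the definition of $\gamma$. So (3) gives $\mathbb Ee^{D(v)}\le1$. By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-2}$,
$$\int_{\mathcal K}e^{D(v)}dv\le n^2\operatorname{vol}(\mathcal K).$$

On this event, take any unit vector $e$, and let $\mathcal B\subset\mathcal K$ be the ball of radius $1/(2n)$ around it. By Jensen's inequality, the average of $D$ over $\mathcal B$ is at most $2\log n+d\log(3n)$. The average of $|\langle v-e,X_t\rangle|$ over $\mathcal B$ is at most $\|X_t\|/(2n\sqrt d)$. Since $f_\epsilon$ is $2$-Lipschitz in $y$, on $\mathcal E$ we get
$$\frac{D(e)}T\le\frac{2\log n+d\log(3n)}T+\frac{\sqrt{C_0}}n\le\frac C{\sqrt n}.$$

Take a union bound over the $O(\log n)$ grid points. Choosing the grid point in $(\epsilon_i/2,\epsilon_i]$ and substituting into (12) gives (7). ∎

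### E.2 Proof of Lemma 2

**(a)** We have $\mathbb P(|Y|<1/4)<0.4$ and $\mathbb P(|U-\beta|>2r)<0.05$. Outside these events, $f_\epsilon(U,Y)\ge|\phi(U\pm\epsilon/4)-\phi(U)|/(4\epsilon)$, where the sign is that of $Y$.

**(b)** Choose $-L<x_1<x_2<L$ so that $\phi$ increases by $\Delta/3$ on each of the three resulting intervals. Then $x_2-x_1\ge\Delta/3$. With $\bar x=(x_1+x_2)/2$, write
$$Y=\nu+\alpha(U-\bar x)/r+\alpha'Z,$$
where $Z$ is independent of $U$, $\alpha'\ge0$ and $|\alpha|+\alpha'\ge1/2$.

Choose $\sigma\in\{\pm1\}$ with $\sigma\nu\ge0$. On one interval $J\in\{[-L,x_1],[x_2,L]\}$ we have $\sigma\alpha(u-\bar x)\ge|\alpha|\Delta/6$. Put
$$\kappa=\min\{1/2,\ \Delta/(12r),\ \Delta/(3\epsilon)\},\qquad h=\kappa\epsilon\le\Delta/3.$$
On $\{U\in J,\ \sigma Z\ge1\}$ we have $\sigma Y\ge\kappa$, and so $f_\epsilon(U,Y)\ge\frac\kappa\epsilon|\phi(U+\sigma h)-\phi(U)|$.

Writing $J=[y_1,y_2]$,
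$$\int_J\big(\phi(u+h)-\phi(u)\big)du=\int_{y_2}^{y_2+h}\phi-\int_{y_1}^{y_1+h}\phi\ \ge\ h\Big(\frac\Delta3-\frac h2\Big)\ge\frac{h\Delta}6.$$
The same bound holds for $\phi(u)-\phi(u-h)$. On $J$, the density of $U$ is at least $(2\pi r^2)^{-1/2}\exp(-(|\beta|+L)^2/(2r^2))$. Multiplying these bounds by $\mathbb P(Z\ge1)$ gives the claim. ∎

### E.3 Proof of Lemma 4

Split the coordinates into $m$ *sources*, $m$ *probes*, $k$ *readers* and a remainder. Let the columns of $Q\in\mathbb R^{m\times q}$ be an orthonormal basis of $\mathbf 1_m^\perp$. For $\Xi\in\mathbb R^{k\times q}$, define
$$A_\Xi=\begin{pmatrix}S&0&0\\0&0&0\\F&\frac s{\sqrt q}\,\Xi Q^\top&0\end{pmatrix},$$
padded with zeros. Let $P_\Xi$ be the law of the resulting trajectory.

Let $\mathcal V$ be the set of $\Xi\in\{\pm1\}^{k\times q}$ with $\|\Xi\|\le C_2\sqrt q$. For a suitable absolute $C_2$, this set contains at least half of all sign matrices [16, Theorem 4.4.5]. Every $\Xi\in\mathcal V$ has $\|A_\Xi\|\le\rho$.

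The sources follow $(Y_t)$. For $t\ge1$, the probes equal $\phi(0)\mathbf 1_m$ plus fresh noise, so their image under $Q^\top$ is standard Gaussian and independent of $Y_t$. The input of reader $i$ is thus $(FY_t)_i$ plus an independent $\mathcal N(0,s^2)$ variable. The chain rule gives
$$\mathsf{KL}(P_\Xi\,\|\,P_0)=\frac12\sum_{i\le k}\sum_t\mathbb EV_s\big((FY_t)_i\big)\le\frac{kd}{200}\le\frac{kq}{50}.$$

Draw $\Xi$ uniformly from $\mathcal V$. Given an estimator $\hat A$, multiply its reader–probe block by $Q$, and let $\hat\Xi$ be the matrix of signs of the result. Let $p$ be the probability that $\hat\Xi$ and $\Xi$ differ in at most $kq/4$ entries.

If the data were instead drawn from $P_0$, independently of $\Xi$, Hoeffding's inequality would bound this probability by $2e^{-kq/8}$. The data processing inequality, as in Fano's method [14], gives
$$p\le\frac{kq/50+\log2}{kq/8-\log2}\le\frac12,$$
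since $kq\ge50$. Each wrong sign contributes at least $s^2/q$ to the squared error. The risk is therefore at least $\frac12\cdot\frac{kq}4\cdot\frac{s^2}q=ks^2/8$. ∎
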